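\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{thmtools,thm-restate}
\usepackage[margin=0.9in]{geometry}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Remark,style=definition]{remark}
\declaretheorem[name=Example,style=definition]{example}

\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\EFx}{\mathrm{EFx}}
\newcommand{\AlgId}{\textnormal{\textsc{Alg-Identical}}}
\newcommand{\AlgBinary}{\textnormal{\textsc{Alg-Binary}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bfseries Short Proofs of the Greedy Nash Social Welfare Guarantees\\ for Identical and Binary Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit two theorems of Barman, Krishnamurthy, and Vaish on allocating indivisible goods: Nash social welfare can be approximated greedily within a factor of $1.061$ under \emph{identical} additive valuations, and maximized greedily in polynomial time under \emph{binary} additive valuations. We give short proofs of both by writing down explicit prices for the goods and checking one bundle at a time. The proofs need no structural property of an optimal allocation.

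For identical additive valuations, one paragraph recovers the factor $2/(e\ln 2)=1.0614\ldots$ that the original analysis rounds to $1.061$. A second set of prices lowers the guarantee of the same algorithm to $1.058$. For binary valuations, the prices give both optimality and the rate of convergence. That argument also applies when each agent's value is a nondecreasing, concave, integer-valued function of the number of goods it receives and likes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the division of indivisible goods among agents so as to maximize \emph{Nash social welfare} ($\NSW$), the geometric mean of the values that the agents receive. For general additive valuations this problem is APX-hard \cite{Lee17}. Barman, Krishnamurthy, and Vaish \cite{BKV18} showed that greedy algorithms do well in two special cases: they obtain a $1.061$-approximation when the valuations are identical, and an optimal allocation when the valuations are binary.

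The algorithm for identical valuations is Graham's longest-processing-time rule \cite{Gra69}. Its analysis in \cite{BKV18} determines the optimum of a partly fractional relaxation, deforms the greedy allocation into an extremal one, compares the two by counting bundles, and removes an error term by replicating the instance. Recent work still quotes this guarantee \cite{YCK26}, and we know of no shorter analysis in the literature. The approximation schemes of Nguyen and Rothe \cite{NR14} and of Inoue and Kobayashi \cite{IK22} achieve better factors, but they rely on integer programming and on a separate load-balancing scheme, respectively. Closest in purpose to this paper is the work of Feng, Hu, and Li \cite{FHL26}. They simplify the proof of the related $e^{1/e}$ bound for allocations that are envy-free up to one good, by making parts of the goods divisible and computing the resulting optimum by water-filling.

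For binary valuations, the analysis in \cite{BKV18} decomposes the difference between the current allocation and an optimal one into paths and cycles, and then extracts a good path from a telescoping sum. Polynomial-time solvability of the additive case also follows from the reduction to minimum-cost flow by Darmann and Schauer \cite{DS15}, which leaves the optimization to a flow algorithm. Other routes are the theory of optimal semi-matchings \cite{HLLT06} and the incremental algorithm of Suksompong and Teh \cite{ST22}.

\paragraph{Our results and techniques}
We derive both theorems from one observation (Lemma~\ref{lem:prices}). Put a price on each good, and let an agent score a bundle by its log-value minus its price. All allocations have the same total price. Hence an allocation in which every agent nearly maximizes its score nearly maximizes $\NSW$. What remains is to choose the prices.

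For \emph{identical} additive valuations, a good is priced by a subadditive function of its value. One such function (Lemma~\ref{lem:chord}) replaces all four steps listed above and gives the constant that they establish, namely $2/(e\ln 2)$. This is slightly more than $1.061$, and the envy property used in \cite{BKV18} is not enough by itself to reach $1.061$ (Example~\ref{ex:efx}). A second function (Lemma~\ref{lem:large}) covers the case in which the first comes close to its worst bound. Together they give $1.058$ (Theorem~\ref{thm:identical}), so the stated constant holds without rounding.

For \emph{binary} valuations, a good is priced by the largest marginal gain among the agents that its owner can reach through a chain of transfers. This gives the progress bound of \cite{BKV18} directly (Lemma~\ref{lem:progress}), with no difference graph, path decomposition, or intermediate allocations. The same lines cover nondecreasing concave functions of the number of liked goods (Theorem~\ref{thm:binary}). The only outside algorithmic result we use is that unweighted bipartite matching takes polynomial time, and it serves only to find a starting allocation.

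Several ingredients are known. Lemma~\ref{lem:prices} is weak duality for the configuration LP of Feng and Li \cite{FL24}. The prices in Lemma~\ref{lem:chord} are the coefficients of the linear upper bounds in \cite[Lemma~3.1]{FHL26}, whose convex program is shown there to be equivalent, in the unweighted case, to that of Cole et al.\ \cite{CDG17}. The chord estimate in Lemma~\ref{lem:chord} is the standard one behind Specht's reverse AM--GM inequality \cite{Spe60}. The prices in Lemma~\ref{lem:progress} are node potentials of the kind used in network flows \cite{AMO93}, and Garg et al.\ \cite{GHL23} have used prices to analyze local search for $\NSW$. Our contribution is the direct analysis of the two greedy algorithms by these means, together with Lemma~\ref{lem:large}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Problem instance}
The agents are $[n]=\{1,\dots,n\}$ and the goods are $[m]$. Agent $i$ has a nonnegative integer value $v_i(S)$ for each $S\subseteq[m]$. It \emph{likes} the goods in $\Gamma_i:=\{j : v_i(\{j\})>0\}$. In the classes defined next, a good that nobody likes can be given to anyone without effect, so we assume there are no such goods.

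\paragraph{Binary and identical valuations}
The valuations are \emph{identical and additive} if every $v_i$ equals the same function $v(S)=\sum_{j\in S}v(j)$. By our assumption, each $v(j)$ is then positive. The valuations are \emph{binary and concave} if $v_i(S)=f_i(|S\cap\Gamma_i|)$, where $f_i:\{0,\dots,m\}\to\mathbb{Z}_{\ge0}$ is a nondecreasing concave function with $f_i(0)=0$, given by its table of values. \emph{Binary additive} valuations are the special case $f_i(k)=k$.

\paragraph{Allocations and Nash social welfare}
An \emph{allocation} $A=(A_1,\dots,A_n)$ partitions the goods into $n$ \emph{bundles}, and $\NSW(A):=\big(\prod_i v_i(A_i)\big)^{1/n}$. We fix a maximizer $A^*$ and call $A$ a \emph{$\beta$-approximation} if $\NSW(A^*)\le\beta\cdot\NSW(A)$. As in \cite{BKV18}, we assume $\NSW(A^*)>0$. Equivalently, the agents can be matched to distinct goods that they like. If no such matching exists, every allocation is optimal.

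\paragraph{Prices}
Given real prices $p_1,\dots,p_m$, write $p(S):=\sum_{j\in S}p_j$. We use the convention $\ln 0=-\infty$.

\begin{lemma}
\label{lem:prices}
Let $A$ be an allocation with $\NSW(A)>0$. Suppose that, for every agent $i$ and every $S\subseteq[m]$,
\[
\ln v_i(S)-p(S)\;\le\;\ln v_i(A_i)-p(A_i)+\eps_i .
\]
Then $\ln\NSW(A^*)-\ln\NSW(A)\le\frac1n\sum_i\eps_i$.
\end{lemma}
\begin{proof}
Take $S=A_i^*$ and sum over $i$. The prices total $p([m])$ on both sides and cancel.
\end{proof}

\section{Main Results}
\label{sec:results}

The following statements contain Theorems~1 and~2 of \cite{BKV18}. We prove them in Sections~\ref{sec:identical} and~\ref{sec:binary}, where the two algorithms are described.

\begin{restatable}[\textbf{Identical valuations}]{theorem}{ThmIdentical}
\label{thm:identical}
For identical additive valuations, the greedy algorithm \AlgId{} returns a $1.058$-approximation, and hence a $1.061$-approximation, in polynomial time.
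\end{restatable}

\begin{restatable}[\textbf{Binary valuations}]{theorem}{ThmBinary}
\label{thm:binary}
For binary and concave valuations, and in particular for binary additive valuations, the greedy algorithm \AlgBinary{} maximizes Nash social welfare in polynomial time.
\end{restatable}

\section{Identical Valuations: Proof of Theorem~\ref{thm:identical}}
\label{sec:identical}

\ThmIdentical*

By Lemma~\ref{lem:prices}, an allocation $A$ is an $e^{\eps}$-approximation if there are prices and a constant $c>0$ such that
\begin{equation}
\label{eq:cert}
p(S)\ge\ln\big(c\,v(S)\big)\ \text{ for all } S\subseteq[m],
\qquad
p(A_i)\le\ln\big(c\,v(A_i)\big)+\eps\ \text{ for all } i\in[n].
\end{equation}
We give two sets of prices and show that, for the greedy allocation, one of them achieves $\eps<0.056$. Integrality plays no role here, so we may rescale the values.

\paragraph{Envy-freeness up to any good}
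An allocation $A$ is $\EFx$ \cite{CKM16} if $v(A_i\setminus\{j\})\le\min_k v(A_k)$ for every $i$ and every $j\in A_i$. Such an allocation has no empty bundle, since otherwise every bundle would have at most one good and $m<n$. We scale the values so that $\min_k v(A_k)=1$. Then
\begin{equation}
\label{eq:efx}
1\le v(A_i)\le 1+v(j)\qquad\text{for all } i\in[n] \text{ and } j\in A_i .
\end{equation}
In a bundle with at least two goods, each good is therefore worth at most $1$, and the bundle at most $2$.

\paragraph{Greedy algorithm for identical valuations}
\AlgId{} goes through the goods from most to least valuable and gives each to a currently poorest agent. This takes $O(m\log m+mn)$ arithmetic operations. As observed in \cite{BKV18}, the output is $\EFx$: an agent's last good is its least valuable one, the agent was poorest just before receiving it, and bundles only grow.

\begin{lemma}
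\label{lem:chord}
Let $r>1$ and $\sigma:=\frac{\ln r}{r-1}$. Suppose that every bundle of $A$ is worth at least $1$, and that every bundle with two or more goods is worth at most $r$. Then $A$ is an $e^{\eps}$-approximation for $\eps:=\sigma-1-\ln\sigma$.
\end{lemma}
\begin{proof}
Let $\varphi(z):=z$ for $0\le z\le1$ and $\varphi(z):=\ln(ez)$ for $z\ge1$. Then $\ln(ez)\le\varphi(z)\le z$. Also, $\varphi$ is concave with $\varphi(0)=0$, and hence subadditive. The prices $p_j:=\varphi(\sigma v(j))$ thus satisfy
\[
p(S)\ge\varphi\big(\sigma v(S)\big)\ge\ln\big(e\sigma v(S)\big).
\]
Now let $x:=v(A_i)$. If $x>r$, then $A_i$ is a single good and $\sigma x>\sigma r\ge1$ (as $\ln r\ge1-1/r$), so $p(A_i)=\ln(e\sigma x)$. If $1\le x\le r$, then $\sigma(x-1)\le\ln x$, because the logarithm lies above its chord on $[1,r]$. In this case
\[
p(A_i)\le\sigma x\le\sigma+\ln x=\ln(e\sigma x)+\eps .
\]
So \eqref{eq:cert} holds with $c=e\sigma$.
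\end{proof}

With $r=2$, the lemma shows that every $\EFx$ allocation is a $\frac{2}{e\ln2}$-approximation. This is the entire guarantee proved in \cite{BKV18}. The next lemma is needed only to get from $1.0614\ldots$ to below $1.061$.

\begin{lemma}
\label{lem:large}
Let $\delta\ge0$. If $A$ satisfies \eqref{eq:efx} and each of its bundles contains a good worth at least $1-\delta$, then $A$ is an $e^{\delta}$-approximation.
\end{lemma}
\begin{proof}
Let $g(z):=\max\{1+z,\,2z\}$. For $y,z\ge0$ we have $g(y)g(z)\ge(1+y)(1+z)\ge1+y+z$. We also have $g(y)g(z)\ge2(y+z)$: this is $(1-y)(1-z)\ge0$ when $y,z\le1$, and it follows from $2y(1+z)\ge2(y+z)$ when, say, $y\ge1$. Hence $\ln g$ is subadditive, and the prices $p_j:=\ln g(v(j))$ satisfy $p(S)\ge\ln(2v(S))$.

Now let $x:=v(A_i)\ge1$. If $A_i$ is a single good, then $p(A_i)=\ln(2x)$. Otherwise, each $j\in A_i$ has $v(j)\le1$, so $p_j=\ln(1+v(j))\le v(j)$. Let $a\ge b$ be the values of the two most valuable goods in $A_i$. Since $1\le x\le1+b$ and the logarithm has slope at most $1$ on $[1,\infty)$, we have $\ln(1+b)\le\ln x+(1+b-x)$. Bounding the prices of these two goods and of the rest gives
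\[
p(A_i)\le\ln2+\big(\ln x+1+b-x\big)+(x-a-b)=\ln(2x)+1-a\le\ln(2x)+\delta .
\]
So \eqref{eq:cert} holds with $c=2$ and $\eps=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identical}]
Let $A$ be the greedy allocation, scaled so that \eqref{eq:efx} holds. If every bundle with two or more goods is worth at most $1.95$, apply Lemma~\ref{lem:chord} with $r=1.95$. Here $\sigma=0.70297\ldots$ and $\eps=0.0554\ldots$.

Otherwise, some bundle with two or more goods is worth more than $1.95$, and by \eqref{eq:efx} its last good is worth more than $0.95$. That good went to a poorest agent whose bundle was nonempty. So every agent already held an earlier good, also worth more than $0.95$, and Lemma~\ref{lem:large} applies with $\delta=0.05$.

In both cases the approximation factor is less than $e^{0.056}<1.058$.
\end{proof}

The proof used the greedy order once more after establishing $\EFx$. The following example shows that some property beyond $\EFx$ is needed.

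\begin{example}[\textbf{$\EFx$ alone does not give $1.061$}]
\label{ex:efx}
Take seven agents, six goods of value $7$, and $28$ goods of value $1$. Give three agents two large goods each, and give the other four agents seven small goods each. This allocation is $\EFx$ and has Nash social welfare $7\cdot2^{3/7}$. The goods can also be split into seven bundles of value $10$, and $10/(7\cdot2^{3/7})=1.0614\ldots$. Thus the constant in \cite[Lemma~2]{BKV18} must be read as a rounded value.
\end{example}

\section{Binary Valuations: Proof of Theorem~\ref{thm:binary}}
\label{sec:binary}

\ThmBinary*

We describe the algorithm, state a bound on its progress in one step (Lemma~\ref{lem:progress}), and deduce the theorem. We then prove the bound by exhibiting prices.

\paragraph{Greedy algorithm for binary valuations}
Call an allocation $A$ \emph{proper} if $\emptyset\ne A_i\subseteq\Gamma_i$ for all $i$. Let $G(A)$ be the directed graph on the agents that has an edge from $u$ to $w\ne u$ whenever $u$ holds a good that $w$ likes. In a \emph{shift} along a simple path from $u$ to $w\ne u$, each agent on the path other than $w$ passes to its successor a good that the successor likes. Agent $u$ ends with one good fewer, $w$ ends with one more, and the other bundle sizes stay the same. The effect on $\NSW$ therefore depends only on $u$ and $w$.

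\AlgBinary{} first builds a proper allocation. It matches the agents to distinct goods that they like, and gives each remaining good to some agent who likes it. It then follows the rule of \cite{BKV18}: as long as some shift increases $\NSW$, it performs one that increases $\NSW$ the most. An improving shift cannot empty a bundle, so the allocation stays proper.

Write $L(A):=\sum_i\ln v_i(A_i)=n\ln\NSW(A)$.

\begin{lemma}
\label{lem:progress}
Let $A$ be proper. Let $\gamma$ be the largest increase in $L$ obtainable by one shift, with $\gamma:=0$ if no shift increases $L$. Then $L(A^*)-L(A)\le m\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
By Lemma~\ref{lem:progress}, the algorithm stops only at an optimal allocation, and each shift multiplies the gap $L(A^*)-L(A)$ by at most $1-1/m$. Let $P:=\prod_i v_i(A_i^*)$. The product of the values in a proper allocation is a positive integer, so a nonzero gap lies between $\ln\frac{P}{P-1}>\frac1P$ and $\ln P<P$. If the gap is still nonzero after $T$ shifts, then $1/P<e^{-T/m}P$, that is, $T<2m\ln P$. Hence the algorithm makes at most $\lceil2mn\ln V\rceil$ shifts, where $V:=\max_i f_i(m)$. Each shift is found in polynomial time, by computing reachability in $G(A)$ and comparing at most $n^2$ integer products.
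\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Let $a_i:=|A_i|\ge1$. For $0\le k\le m$, let $d_i(k):=\ln f_i(k+1)-\ln f_i(k)$, where $f_i(m+1):=f_i(m)$ and $d_i(0)=+\infty$. Since $f_i$ is nondecreasing and concave, $d_i$ is nonnegative and nonincreasing. A shift from $u$ to $w$ changes $L$ by $d_w(a_w)-d_u(a_u-1)$. Give every good in $A_i$ the price
\[
\pi_i:=\max\{\,d_w(a_w) : w=i \text{ or } w \text{ is reachable from } i \text{ in } G(A)\,\}.
\]
By the definition of $\gamma$ and the monotonicity of $d_i$,
\begin{equation}
\label{eq:sandwich}
0\le d_i(a_i)\le\pi_i\le d_i(a_i-1)+\gamma .
\end{equation}

Fix an agent $i$ and a set $S$, and let $k:=|S\cap\Gamma_i|$. The owner of a good in $\Gamma_i$ either is $i$ or has an edge to $i$, so that good costs at least $\pi_i$. Thus $p(S)\ge k\pi_i$, while $p(A_i)=a_i\pi_i$. By \eqref{eq:sandwich}, the increments of $\ln f_i$ are at most $\pi_i$ to the right of $a_i$ and at least $\pi_i-\gamma$ to the left of $a_i$. Therefore
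\[
\ln v_i(S)-\ln v_i(A_i)=\ln f_i(k)-\ln f_i(a_i)\le(k-a_i)\pi_i+a_i\gamma\le p(S)-p(A_i)+a_i\gamma .
\]
Apply Lemma~\ref{lem:prices} with $\eps_i=a_i\gamma$, and note that $\sum_i a_i=m$.
\end{proof}

\begin{remark}
For binary additive valuations we have $V=m$, so at most $\lceil2mn\ln m\rceil$ shifts are made. This is within the limit of $2m(n+1)\ln(nm)$ iterations used in \cite{BKV18}. Theorem~\ref{thm:binary} also gives the extension to nondecreasing concave valuations in \cite[Corollary~1]{BKV18}. That includes the budget-additive case $f_i(k)=\min\{c_i,k\}$ with rational caps $c_i>0$, since multiplying each $f_i$ by a constant to make it integral does not change the optimal allocations.
\end{remark}

\begin{thebibliography}{HLLT06}

\bibitem[AMO93]{AMO93}
R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin.
\emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

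\bibitem[BKV18]{BKV18}
S.~Barman, S.~K. Krishnamurthy, and R.~Vaish.
Greedy algorithms for maximizing Nash social welfare.
In \emph{AAMAS}, 2018. arXiv:1801.09046.

\bibitem[CDG$^+$17]{CDG17}
R.~Cole, N.~R. Devanur, V.~Gkatzelis, K.~Jain, T.~Mai, V.~V. Vazirani, and S.~Yazdanbod.
Convex program duality, Fisher markets, and Nash social welfare.
In \emph{EC}, 2017. arXiv:1609.06654.

\bibitem[CKM$^+$16]{CKM16}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
In \emph{EC}, 2016.

\bibitem[DS15]{DS15}
A.~Darmann and J.~Schauer.
Maximizing Nash product social welfare in allocating indivisible goods.
\emph{European Journal of Operational Research}, 247(2), 2015.

\bibitem[FHL26]{FHL26}
Y.~Feng, W.~Hu, and S.~Li.
New convex programming technique for Nash social welfare and scheduling.
arXiv:2604.24120, 2026.

\bibitem[FL24]{FL24}
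Y.~Feng and S.~Li.
A note on approximating weighted Nash social welfare with additive valuations.
In \emph{ICALP}, 2024. arXiv:2404.15607.

\bibitem[GHL$^+$23]{GHL23}
J.~Garg, E.~Husi\'c, W.~Li, L.~A. V\'egh, and J.~Vondr\'ak.
Approximating Nash social welfare by matching and local search.
In \emph{STOC}, 2023. arXiv:2211.03883.

\bibitem[Gra69]{Gra69}
R.~L. Graham.
Bounds on multiprocessing timing anomalies.
\emph{SIAM Journal on Applied Mathematics}, 17(2), 1969.

\bibitem[HLLT06]{HLLT06}
N.~J.~A. Harvey, R.~E. Ladner, L.~Lov\'asz, and T.~Tamir.
Semi-matchings for bipartite graphs and load balancing.
\emph{Journal of Algorithms}, 59(1), 2006.

\bibitem[IK22]{IK22}
A.~Inoue and Y.~Kobayashi.
An additive approximation scheme for the Nash social welfare maximization with identical additive valuations.
arXiv:2201.01419, 2022.

\bibitem[Lee17]{Lee17}
E.~Lee.
APX-hardness of maximizing Nash social welfare with indivisible items.
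\emph{Information Processing Letters}, 122, 2017.

\bibitem[NR14]{NR14}
T.~T. Nguyen and J.~Rothe.
Minimizing envy and maximizing average Nash social welfare in the allocation of indivisible goods.
\emph{Discrete Applied Mathematics}, 179, 2014.

\bibitem[Spe60]{Spe60}
W.~Specht.
Zur Theorie der elementaren Mittel.
\emph{Mathematische Zeitschrift}, 74, 1960.

\bibitem[ST22]{ST22}
W.~Suksompong and N.~Teh.
On maximum weighted Nash welfare for binary valuations.
arXiv:2204.03803, 2022.

\bibitem[YCK$^+$26]{YCK26}
Z.-S. Yang, Y.-H. Chen, Y.-T. Kuan, C.-J. Wu, C.-C. Lin, and P.-A. Chen.
EF1-constrained Nash social welfare with identical additive valuations: Complexity, guarantees, and experiments.
arXiv:2609.03846, 2026.

\end{thebibliography}

\end{document}
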